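# Sampling the posterior of an unknown power spectrum in polynomial time: arbitrary instruments, typical data, and smooth or narrow log-concave priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal reconstruction of a Gaussian signal with unknown spectrum is the Wiener filter averaged over the posterior of the $K$ band powers. This posterior is in general not log-concave, and the instrument need not identify the bands. We prove that it nevertheless has no bottlenecks, under three assumptions: the data are drawn from the model, the band powers are known to within an arbitrary fixed factor, and their prior is log-concave and favors smooth spectra. An example is a truncated Gaussian process with Hölder paths. With high probability, the isoperimetric constant of the posterior is then bounded below independently of the instrument, the noise level, the number of data and $K$. The same holds for independent bands with strongly log-concave priors on a narrow range and prior variance at most $c/\log K$, and this order is sharp. Consequently the standard Gibbs sampler has a relaxation time linear in the number of signal modes. For Lipschitz prior energies on a box, a Metropolis chain computes the spectrum-marginalized map from a cold start in polynomial time. For adversarial data, sampling is NP-hard. Unbounded Jeffreys priors and correlated log-normal priors are not covered.

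## I. INTRODUCTION

### A. The marginalization problem

A Wiener filter needs the power spectrum of the signal. If the spectrum must be inferred from the same data, the reconstruction with the least mean square error averages the Wiener filter over the posterior of the spectrum.

Enßlin and Frommert [1] set out to calculate this average. They derived five approximations, among them the critical filter and the PURE filter, partly because Gibbs sampling [2] was expensive and hard to analyze. This leaves open whether the average itself can be computed efficiently.

For a translation-invariant instrument the bands decouple in the likelihood. A mask or an inhomogeneous response couples them, and can make some combinations of bands invisible while fixing others very precisely. One then faces a high-dimensional integral whose Hamiltonian contains a concave log-determinant. Such a landscape can encode an NP-hard problem, as we show in Sec. VII.

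We prove that, for the priors specified below, data generated by the model are unlikely to produce such a landscape, whatever the instrument.

### B. Derived results

Throughout, the band powers lie within a fixed factor $\kappa$ of a template, and the prior is log-concave in the band powers.

1. **Smooth spectra.** For typical data and a smoothness prior, the posterior obeys an isoperimetric inequality. Its constant does not depend on the instrument or on the number of bands. The factor $\kappa$ may be large (Theorem 1 and Proposition 6).
2. **Independent bands.** The same holds without smoothness if the range is narrow and the prior curvature is at least of order $\log K$ (Theorem 2). This order is necessary (Proposition 8).
3. **Algorithms.** In both cases the Gibbs sampler relaxes in $O(\varrho)$ iterations, where $\varrho$ is the number of signal modes. An instrument that measures nothing can already require this order. For Lipschitz prior energies on a box, the marginalized map is computable in polynomial time, including inside observational gaps (Corollary 3).
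4. **Adversarial data.** Without the restriction to typical data, sampling is NP-hard (Proposition 7).

The proof has three steps. Along every straight line through the true spectrum, the likelihood is well behaved. A posterior sample is statistically indistinguishable from the true spectrum, so most of the posterior mass shares this property. Finally, an isoperimetric inequality can be checked on line segments.

### C. Previous works

Variational successors of the filters of [1] work well in practice [3], but remain approximations. Gibbs samplers for mixed models are geometrically ergodic under weak conditions [4], with no rate that is uniform over designs.

Quantitative mixing bounds are known for hierarchical models with many exchangeable groups and a fixed number of hyperparameters [5], and for asymptotically Gaussian posteriors [6]. They are also known for nonlinear inverse problems with a stability estimate and a good initial point [7]. From a cold start, even unimodal posteriors with Gaussian priors can take exponential time [8]. We need no replication, identifiability, asymptotic normality or initial estimate.

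The closest result on the likelihood is due to Zwiernik, Uhler and Richards [9]. They show that the log-likelihood of a linear covariance model is concave near the truth when there are sufficiently many more independent realizations than dimensions. Here there is one realization.

Reduction to segments is the localization method [10], which we use in Klartag's form [11]. The idea that it suffices to control the segments meeting a large set of good points comes from Chandrasekaran, Dadush and Vempala's work on star-shaped bodies [12]. Exchanging the truth with a posterior sample is the Nishimori identity [13]. Our main probabilistic tool is the chaos bound of [14].

### D. Structure of the work

Sec. II gives the model and the main statements. Sec. III analyzes the likelihood along lines, and Sec. IV proves the isoperimetric inequalities. Smoothness priors are treated in Sec. V, algorithms in Sec. VI, and obstructions in Sec. VII. We conclude in Sec. VIII. A matrix inequality is proved in the Appendix.

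## II. THE SPECTRUM POSTERIOR

### A. Data model

As in [1], let
$$
d=Rs+n,\qquad s\sim\mathcal G(s,S_p),\qquad n\sim\mathcal G(n,N),\qquad S_p=\sum_{i=1}^K p_iS_i .
$$
Here $\mathcal G$ denotes a centered Gaussian, signal and noise are independent, and the bands $S_i$ have disjoint spectral supports. All spaces are real and finite dimensional. An *instrument* is any response $R$ together with any positive definite $N$.

We choose coordinates in which $N=1$ and the $S_i$ are orthogonal projectors summing to $1$. The signal has $\varrho$ modes. Data orthogonal to the range of $R$ are pure noise and are discarded, so $d$ has at most $\varrho$ components.

Given $p$, the signal posterior is Gaussian with covariance and mean
$$
D_p=(S_p^{-1}+R^\dagger R)^{-1},\qquad m_p=D_pR^\dagger d .
$$
The data covariance is $\Sigma_p=1+\sum_ip_iC_i$, with $C_i=RS_iR^\dagger\succeq0$. For a prior proportional to $e^{-E(p)}$, the spectrum posterior is $\pi_d\propto e^{-H}$, where
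$$
H=U+E,\qquad U(p)=\tfrac12 d^\dagger\Sigma_p^{-1}d+\tfrac12\log\det\Sigma_p . \tag{1}
$$
The optimal map is $m=\int m_p\,\pi_d(dp)$.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Constants $c,C$ may change from line to line. Subscripts indicate their dependence on parameters.

### B. Spectral priors

We make the following assumption.

**(P)** The prior is supported on a convex body $\mathcal P\subset[1,\kappa]^K$. For some matrix $T\succeq0$, the function $E(p)-\frac12p^\dagger Tp$ is finite and convex on the interior of $\mathcal P$.

The choice $T=0$ is allowed. To measure how many different spectral shapes the prior admits, put
$$
\mathcal W_r=\{v\in\mathcal P-\mathcal P:\ v^\dagger Tv\le r^2\},\qquad
\mathcal J(r)=\int_0^\infty\sqrt{\log\mathcal N(\mathcal W_r,\epsilon)}\;d\epsilon . \tag{2}
$$
Here $\mathcal N(\mathcal W,\epsilon)$ is the least number of maximum-norm balls of radius $\epsilon$ that cover $\mathcal W$. These quantities do not involve the instrument.

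### C. Main statements

The *isoperimetric constant* $\psi(\pi)$ of a probability measure on $\mathcal P$ is the largest $\psi$ such that
$$
\pi(A_3)\ge\psi\,h\,\min\{\pi(A_1),\pi(A_2)\} \tag{3}
$$
for all $h>0$ and all measurable partitions $\mathcal P=A_1\cup A_2\cup A_3$ in which $A_1$ and $A_2$ have maximum-norm distance at least $h$. The inequality applies to sets of arbitrarily small mass, so it also excludes metastable states.

In the following statements, $p$ is drawn from the prior and $d$ from the model.

**Theorem 1.** *For each $\kappa>1$ there are $c_\kappa,C_\kappa>0$ with the following property. Assume (P), and suppose that $\mathcal J(r)\le c_\kappa r$ for all $r\ge r_*$. Then for every instrument and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\psi(\pi_d)\ \ge\ (\delta/2)^{C_\kappa}\exp(-\kappa^2r_*^2).
$$

For the smoothness priors of Sec. V, $r_*$ is bounded independently of $K$.

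**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Assume (P) with $\kappa=1.05$ and $T=t^{-1}1$, where $t\le c/\log(2K/\delta)$. Then for every instrument, $\psi(\pi_d)\ge1/7$ with probability at least $1-\delta$.*

Theorem 2 applies to the two proper priors for independent bands used in [1], when they are narrow. These are the log-normal prior of log-variance $t$ and the inverse Gamma prior of shape $1/t$. Center them at $1.025$ and restrict them to $[1,1.05]^K$. For small $t$, differentiation shows that their energies have curvature at least $1/(2t)$ there. The restriction removes prior mass at most $2Ke^{-c/t}$, which is also the expected posterior mass removed.

Both theorems use only $C_i\succeq0$. Some of the $p_i$ may therefore be amplitudes of additional noise components.

**Corollary 3.** *In the setting of either theorem, let $\psi\le1$ be the lower bound it gives. With probability at least $1-2\delta$ over the data, the following hold.*

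*(i) The Gibbs sampler, which alternately draws $s$ given $(p,d)$ and $p$ given $s$, has spectral gap at least $c\,\delta\psi^2/(\kappa^3\varrho)$ as a chain on $p$. Started from the prior, it is within $\epsilon$ of $\pi_d$ in total variation after*
$$
C_{\kappa,\delta}\,\psi^{-2}\varrho\,\big(\varrho+\log(1/\epsilon)\big)
$$
*iterations.*

*(ii) Suppose that $\mathcal P=[1,\kappa]^K$ and that $E$ is $L$-Lipschitz in the maximum norm. A Metropolis chain with a uniform starting point then reaches accuracy $\epsilon$ in a number of steps polynomial in $K,\varrho,L,\kappa,1/\delta,1/\psi$ and $\log(1/\epsilon)$. Each step evaluates $H$ once. Averaging $m_p$ over independent runs gives $\hat m$ with $|\hat m-m|\le\epsilon$ with probability at least $0.99$. The cost is polynomial in the same quantities and $1/\epsilon$.*

Costs count arithmetic operations, elementary functions, random draws and evaluations of $E$.

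## III. THE LIKELIHOOD SEEN FROM THE TRUE SPECTRUM

### A. Lines in parameter space

Fix $p\in\mathcal P$ and set
$$
z=\Sigma_p^{-1/2}d,\qquad \Lambda_v=\Sigma_p^{-1/2}\Big(\sum_iv_iC_i\Big)\Sigma_p^{-1/2}.
$$
Since $p_i\ge1$, the matrices $\Lambda_{e_i}$ are positive semidefinite and their sum is at most $1$. Hence
$$
\|\Lambda_v\|\le\|v\|_\infty,\qquad \sum_i\Lambda_{e_i}^2\preceq1 . \tag{4}
$$
These inequalities are the reason that our bounds hold for every instrument.

If $p+\theta v\in\mathcal P$, the matrix $X=1+\theta\Lambda_v$ has its eigenvalues in $[1/\kappa,\kappa]$. Up to a constant,
$$
u(\theta):=U(p+\theta v)=\tfrac12z^\dagger X^{-1}z+\tfrac12\log\det X .
$$
Differentiating twice gives
$$
u''(\theta)=z^\dagger\Lambda_v^2X^{-3}z-\tfrac12\operatorname{Tr}[\Lambda_v^2X^{-2}]. \tag{5}
$$

Put $B_{v,\theta}=\Lambda_v(X^{-1}+X^{-2})^{1/2}$. The identities $1-X^{-1}=\theta\Lambda_vX^{-1}$ and $1-X^{-2}=\theta\Lambda_v(X^{-1}+X^{-2})$ give
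$$
\frac{u'(\theta)-u'(0)}{\theta}
=\tfrac12\operatorname{Tr}[\Lambda_v^2X^{-2}]
+\tfrac12\Big(|B_{v,\theta}z|^2-\|B_{v,\theta}\|_F^2\Big). \tag{6}
$$

If $p$ is the true spectrum, $z$ is a standard Gaussian vector. The mean of (5) is then nonnegative near $\theta=0$, but can be very negative once the power is overestimated by more than a factor of two. The mean of (6) is nonnegative on the whole line. We will use (5) near $p$ and (6) far from it.

### B. Typical spectra

Set
$$
Q(v)=\|\Lambda_v\|_F^2+v^\dagger Tv,\qquad \eta=\frac1{10\kappa^2},\qquad r_0^2=r_*^2+C_\kappa\log(2/\delta).
$$
We call $p$ *typical for $d$* if
$$
\Big||B_{v,\theta}z|^2-\|B_{v,\theta}\|_F^2\Big|\le\eta\max\{Q(v),r_0^2\} \tag{7}
$$
for all $v\in\mathcal P-\mathcal P$ and $|\theta|\le1$ with $p+\theta v\in\mathcal P$. Let $G_d$ be the set of such $p$.

**Lemma 4.** *Under the hypotheses of Theorem 1, with $c_\kappa$ small and $C_\kappa$ large enough, $\pi_d(G_d)\ge1/2$ with probability at least $1-\delta$.*

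*Proof.* We use Theorem 3.1 of [14] in the following form. Let a set of matrices have operator norms at most $a$, Frobenius norms at most $b$, and entropy integral at most $\gamma$ in the operator norm. For standard Gaussian $z$ and $x>0$,
$$
\sup_B\Big||Bz|^2-\|B\|_F^2\Big|\le C\,[\gamma(\gamma+b)+ab]+x \tag{8}
$$
except with probability
$$
2\exp\Big(-c\min\Big\{\frac{x^2}{a^2(\gamma+b)^2},\ \frac x{a^2}\Big\}\Big).
$$

Condition on the true $p$, and consider the matrices $B_{v,\theta}$ with $Q(v)\le r^2$. Their indices lie in $\mathcal W_r\times[-1,1]$. Inversion and the square root are Lipschitz in operator norm on matrices bounded below by a positive constant. By (4), the map $(v,\theta)\mapsto B_{v,\theta}$ is therefore $C'_\kappa$-Lipschitz from the maximum norm to the operator norm. For $r\ge r_*$ we may take
$$
a=C'_\kappa,\qquad b=C'_\kappa r,\qquad \gamma=C'_\kappa(c_\kappa r+1).
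$$

Choose $c_\kappa$ small and then $C_\kappa$ large. The first term in (8) is then at most $\eta r^2/8$ for all $r\ge r_0$. With $x=\eta r^2/8$, the supremum is at most $\eta r^2/4$ except with probability $2e^{-c'_\kappa r^2}$.

Apply this with $r=2^jr_0$ for $j=0,1,\dots$. The failure probabilities sum to at most $\delta/2$. Outside these events, taking the smallest $j$ with $Q(v)\le4^jr_0^2$ gives (7).

Thus the true spectrum fails to be typical with probability at most $\delta/2$. Given $d$, its law is $\pi_d$, so
$$
\mathbb E\,[1-\pi_d(G_d)]\le\delta/2 . \tag{9}
$$
Markov's inequality completes the proof. ∎

## IV. ISOPERIMETRY

### A. Reduction to segments

A *needle* is an open segment $p(x)=p_0+xv$, $0<x<1$, in the interior of $\mathcal P$, together with a probability density
$$
f(x)\propto\exp\big(-H(p(x))-w(x)\big),\qquad w\text{ convex}.
$$

We use the Euclidean case of Theorem 1.2 of [11]. Let $g$ be integrable and almost everywhere nonzero on a convex body, with integral zero. Then Lebesgue measure on the body is a mixture of measures carried by segments. Almost every one of them has a log-concave density along its segment and integrates $g$ to zero.

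**Lemma 5.** *Let $\pi_d(G)\ge1/2$ and $\beta\ge0$. Suppose that every needle which has a point $x_0$ with $p(x_0)\in G$ and $f(x_0)\ge1/4$ satisfies*
$$
f(x)\ge e^{-\beta}\min\{f(x_1),f(x_2)\}\qquad\text{for all }x_1<x<x_2 . \tag{10}
$$
*Then $\psi(\pi_d)\ge e^{-\beta}/(6\kappa)$.*

*Proof.* Take a partition as in (3), with $0<a=\pi_d(A_1)\le\pi_d(A_2)$. Then $a\le1/2$ and $h\le\kappa$. Apply the decomposition to $g=(\mathbf 1_{A_1}-a)e^{-H}$. It expresses $\pi_d$ as a mixture of needles $\pi_I$, each with $\pi_I(A_1)=a$.

Since $\pi_d(G)\ge1/2$, the needles with $\pi_I(G)\ge1/4$ have total weight at least $1/3$. On an interval of length one, a set of probability $q>0$ contains a point where the density is at least $q$. These needles therefore satisfy (10).

Fix one of them. If $\pi_I(A_2)<a/2$, then $\pi_I(A_3)\ge1-3a/2\ge a/2$.

Otherwise the needle has a point in $A_1$ and a point in $A_2$, both with $f\ge a/2$. Since $\|v\|_\infty\le\kappa$, an $x$-interval of length at least $h/\kappa$ between them belongs to $A_3$. By (10), $f\ge e^{-\beta}a/2$ on this interval.

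In both cases $\pi_I(A_3)\ge e^{-\beta}ha/(2\kappa)$. Averaging over the needles proves the lemma. ∎

### B. Proof of Theorem 1

By Lemmas 4 and 5, it suffices to verify (10) with $\beta=\kappa^2r_0^2/16$ for a needle that has a typical point $p=p(x_0)$ with $f(x_0)\ge1/4$.

Use the coordinate $\theta=x-x_0$ and the notation of Sec. III at this point. By (P),
$$
V:=-\log f=F+\tilde w,\qquad F(\theta)=u(\theta)+\tfrac12(v^\dagger Tv)\,\theta^2,
$$
with $\tilde w$ convex. Write $Q=Q(v)$.

*Case 1: $Q\le r_0^2$.* Equation (5) gives $F''\ge-\kappa^2r_0^2/2$ everywhere. On an interval of length at most one, $V$ then exceeds its chord by at most $\kappa^2r_0^2/16$. This is (10).

*Case 2: $Q>r_0^2$.* We show that $f$ is unimodal, so that (10) holds even with $\beta=0$.

Since $B_{v,0}=\sqrt2\,\Lambda_v$, typicality gives
$$
\big||\Lambda_vz|^2-\|\Lambda_v\|_F^2\big|\le\eta Q/2 .
$$
For $|\theta|\le\theta_1:=1/(20\kappa)$, the eigenvalues of $X$ lie in $[0.95,1.05]$. We have $1.05^{-3}-\frac12(0.95)^{-2}>0.3$ and $\eta\le0.1$, so (5) yields
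$$
Q/4\le F''(\theta)\le2Q\qquad(|\theta|\le\theta_1). \tag{11}
$$
On the whole needle, (6) and (7) yield
$$
\frac{F'(\theta)-F'(0)}{\theta}
\ge\frac{\|\Lambda_v\|_F^2}{2\kappa^2}+v^\dagger Tv-\frac{\eta Q}2
\ge\frac Q{4\kappa^2}. \tag{12}
$$

Put $a=\theta_1/(8\kappa^2)$, and suppose that $\theta=a$ lies on the needle. We claim that $V$ is nondecreasing to the right of $a$.

First, $F'(\theta)\ge F'(a)$ for all $\theta\ge a$. For $\theta\le\theta_1$ this follows from (11). For $\theta>\theta_1$, (12) and (11) give
$$
F'(\theta)-F'(0)\ge\frac{\theta_1Q}{4\kappa^2}=2aQ\ge F'(a)-F'(0).
$$
Since $\tilde w$ is convex, the right derivatives satisfy $V'(\theta)\ge V'(a)$ for $\theta\ge a$.

Second, $V'(a)\ge0$. Otherwise (11) would give $V'(\theta)\le-(a-\theta)Q/4$ on $[0,a]$. Then $V\le V(0)-3a^2Q/32$ on $[a/2,a]$, and this interval would have probability at least
$$
\frac a2\cdot\frac14\cdot\exp(3a^2r_0^2/32).
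$$
This exceeds one when the constant $C_\kappa$ in $r_0$ is large enough, which proves the claim.

In the same way, $V$ is nonincreasing to the left of $-a$. On the part of the needle between $-a$ and $a$, it is convex by (11). Hence $V$ is first nonincreasing and then nondecreasing.

We obtain $\psi(\pi_d)\ge(6\kappa)^{-1}\exp(-\kappa^2r_0^2/16)$, which gives the theorem after enlarging $C_\kappa$. ∎

### C. Proof of Theorem 2

By (4) and Lemma 9 in the Appendix, the true spectrum satisfies
$$
|\Lambda_vz|^2\ge\tfrac34\|\Lambda_v\|_F^2-C\log(2K/\delta)\,|v|^2\qquad\text{for all }v\in\mathbb R^K \tag{13}
$$
with probability at least $1-\delta/2$. As in (9), with probability at least $1-\delta$ the points satisfying (13) have posterior mass at least $1/2$.

On a line through such a point, the eigenvalues of $X$ lie in $[1/1.05,\,1.05]$. Since $\frac34(1.05)^{-3}>\frac12(1.05)^2$, equations (5) and (13) give
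$$
u''\ge-C\log(2K/\delta)\,|v|^2 .
$$
The prior contributes curvature at least $|v|^2/t$. For small enough $c$, the Hamiltonian is therefore convex on every such line. Lemma 5 with $\beta=0$ gives $\psi(\pi_d)\ge1/6.3$. ∎

## V. SPECTRAL SMOOTHNESS PRIORS

Let $x_1<\dots<x_K$ be the logarithmic wavenumbers of the bands, rescaled to lie in $[0,1]$.

**Proposition 6.** *Assume (P). The following choices of $r_*$ are admissible in Theorem 1.*

*(a) For any log-concave prior, $r_*^2=C_\kappa K$.*

*(b) If $E$ is the sum of a convex function and*
$$
\frac1{2\sigma^2}\sum_i\frac{(p_{i+1}-p_i)^2}{x_{i+1}-x_i}, \tag{14}
$$
*then $r_*^2=C_\kappa(1+\sigma^2)$.*

*(c) If all $p\in\mathcal P$ satisfy $|p_{i+1}-p_i|\le\sigma(x_{i+1}-x_i)$, then $r_*^2=C_\kappa(1+\sigma)$. This includes the flat prior on such a set.*

*(d) Let $T=\Gamma^{-1}$, where the centered Gaussian vector $g$ with covariance $\Gamma$ satisfies*
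$$
\mathbb E(g_i-g_j)^2\le\sigma^2|x_i-x_j|^{2\gamma}
$$
*for some $0<\gamma\le1/2$. Then $r_*=C_{\kappa,\sigma,\gamma}$.*

*Proof.* Always $\mathcal W_r\subset[-\kappa,\kappa]^K$. Thus $\mathcal J(r)\le C\kappa\sqrt K$, which gives (a).

For (b) and (c), interpolate $v\in\mathcal W_r$ linearly. Then $\int v'^2\le A^2$, with $A=r\sigma$ in (b) and $A=2\sigma$ in (c). The Birman–Solomjak bound [15] for this Sobolev class is
$$
\log\mathcal N(\mathcal W_r,\epsilon)\le CA/\epsilon+\log(C\kappa/\epsilon),\qquad \epsilon\le\kappa .
$$
Hence $\mathcal J(r)\le C(\sqrt{\kappa A}+\kappa)$, and both claims follow.

For (d), divide $[0,1]$ into $M$ equal intervals and choose one representative band in each occupied interval. Let $[v]_M$ be the largest absolute difference between a coordinate of $v$ and that of its representative. Dudley's bound gives
$$
\mathbb E[g]_M\le C_\gamma\sigma M^{-\gamma}\sqrt{\log 2M}.
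$$

By the dual Sudakov inequality [16], the ellipsoid $v^\dagger Tv\le r^2$ can be covered at radius $\epsilon/4$ in this seminorm by $\exp\big(Cr^2(\mathbb E[g]_M)^2/\epsilon^2\big)$ balls. Covering the representative values requires a further factor $(C\kappa/\epsilon)^M$.

For $r\ge1$ and $\epsilon\le\kappa$, choose $M=\lceil\kappa r/\epsilon\rceil$. Then
$$
\log\mathcal N(\mathcal W_r,\epsilon)\le C_{\kappa,\sigma,\gamma}M^{2-2\gamma}\log2M\le C'_{\kappa,\sigma,\gamma}(r/\epsilon)^{2-\gamma}.
$$
Therefore $\mathcal J(r)\le C''_{\kappa,\sigma,\gamma}\,r^{1-\gamma/2}$, which is at most $c_\kappa r$ for large $r$. ∎

For example, take the prior (14) on the box, with equally spaced $x_i$ and fixed $\kappa,\sigma,\delta$. Its Lipschitz constant is polynomial in $K$. Corollary 3 then computes the optimal map for every instrument in time polynomial in $\varrho$ and $1/\epsilon$.

## VI. MAP MAKING ALGORITHMS

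We now prove Corollary 3.

### A. From isoperimetry to mixing

We recall the standard conductance argument [10]. Let $P$ be a Markov kernel reversible for $\pi_d$. Suppose that its transition laws from any two points at maximum-norm distance at most $h\le1$ differ by at most $3/4$ in total variation.

For $\pi_d(A)\le1/2$, let $A_1\subset A$ and $A_2\subset A^c$ consist of the points that cross to the other side with probability less than $1/8$. These sets have distance at least $h$. By reversibility, the stationary flow out of $A$ is at least $\pi_d(A_3)/16$.

If $A_1$ or $A_2$ has less than half the mass of its side, then $\pi_d(A_3)\ge\pi_d(A)/2$. Otherwise (3) applies. The conductance is thus at least $\psi h/32$. By Cheeger's inequality [17], the spectral gap is at least
$$
\tfrac12(\psi h/32)^2. \tag{15}
$$

At the true spectrum, $|z|^2\le\varrho/\delta$ with probability at least $1-\delta$. On this event, for all $p\in\mathcal P$,
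$$
d^\dagger\Sigma_p^{-1}d\le\kappa\varrho/\delta,\qquad
|m_p|^2\le\kappa\,m_p^\dagger S_p^{-1}m_p\le\kappa\,d^\dagger\Sigma_p^{-1}d\le\kappa^2\varrho/\delta . \tag{16}
$$
By (4), $U$ is then $(\kappa\varrho/\delta)$-Lipschitz in the maximum norm.

### B. The Gibbs sampler

Let $\|p-p'\|_\infty\le h$ and $\Delta=S_{p'}^{-1}-S_p^{-1}$. We have $\|\Delta\|\le h$, $D_p\preceq\kappa$, and
$$
m_p-m_{p'}=D_p\Delta m_{p'}=D_{p'}\Delta m_p .
$$
The symmetrized Kullback–Leibler divergence of the two signal posteriors is therefore
$$
\tfrac12\Big(\operatorname{Tr}[D_p\Delta D_{p'}\Delta]+m_{p'}^\dagger\Delta D_p\Delta m_{p'}+m_p^\dagger\Delta D_{p'}\Delta m_p\Big)\le2h^2\kappa^3\varrho/\delta .
$$
For $h^2=\delta/(4\kappa^3\varrho)$, Pinsker's inequality bounds their total variation distance by $1/2$. Drawing the new $p$ cannot increase it, so (15) gives the stated gap.

The chain on $p$ is a positive semidefinite operator, so its gap controls convergence. The density of the prior relative to $\pi_d$ is at most $\exp(\kappa^2\varrho/\delta)$. This proves (i).

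The order $1/\varrho$ of the gap cannot be improved. Take $R=0$, $K=1$ and a flat prior on $[1,2]$. In equilibrium, the mean squared step is
$$
2\,\mathbb E\operatorname{Var}(p\mid s)\le2\,\mathbb E\big(p-|s|^2/\varrho\big)^2\le16/\varrho .
$$

### C. The Metropolis chain

Put $L'=L+\kappa\varrho/\delta$. Propose a uniform displacement in the cube of half-width $b=1/(8L')$, and reflect the result into the box. This proposal is symmetric, and the Metropolis rule rejects it with probability at most $1/8$.

Proposals from points at distance at most $h=b/(2K)$ differ by at most $1/4$ in total variation. The transition laws thus differ by at most $1/2$. For the lazy chain, which stays put with probability $1/2$, they differ by at most $3/4$.

Now (15) applies. The uniform starting law has density at most $e^{\kappa L'}$ relative to $\pi_d$, which gives the mixing bound. By (16), $m_p$ is bounded. Averaging $O(\kappa^2\varrho/(\delta\epsilon^2))$ sufficiently mixed independent runs therefore estimates $m$ to accuracy $\epsilon$, by Chebyshev's inequality. This proves (ii). ∎

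## VII. LIMITS OF THE RESULTS

Fix a rational $\kappa>1$. Write $p_i=(1+\kappa)/2+\xi_i$ with $|\xi_i|\le b=(\kappa-1)/2$, and put $w=2+\kappa$.

A *block of size $M$ on $(i,j)$* consists of $M$ data. Each is the sum of a fresh mode of band $i$, a fresh mode of band $j$, and noise. If these data have mean square $\mu$, the block contributes
$$
\frac M2\left[\frac{\mu}{w+\xi_i+\xi_j}+\log(w+\xi_i+\xi_j)\right] \tag{17}
$$
to $U$. For $\mu=w$, the bracket equals a constant plus $\chi(\xi_i+\xi_j)$, where $\chi(0)=0$ and $\chi(y)\ge c_\kappa y^2$. Set $\gamma=-\log(1-4b^2/w^2)>0$.

### A. Adversarial data

**Proposition 7.** *Fix any family of priors on $[1,\kappa]^K$ with $\sup E-\inf E$ polynomial in $K$. Suppose that a randomized polynomial-time algorithm samples $\pi_d$ within total variation $1/4$ for all instruments and all data. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Given a graph on $q$ vertices, use two bands $i,\bar i$ per vertex. Place a block of size $AM$ with $\mu=w$ on each $(i,\bar i)$. For each edge $ij$, place blocks of size $M$ with $\mu=0$ on $(i,\bar j)$ and $(\bar i,j)$.

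With $y_i=\xi_i+\xi_{\bar i}$, we obtain, up to a constant,
$$
\frac{2U}M=\Phi(\xi)+\sum_i\big[A\chi(y_i)+O(q|y_i|)\big],\qquad
\Phi(\xi)=\sum_{\text{edges }ij}\log\big(w^2-(\xi_i-\xi_j)^2\big).
$$
The sum over $i$ vanishes at $y=0$. For $A=\lceil C_\kappa q^3\rceil$ it is always at least $-\gamma/3$.

The function $2U/M$ has a polynomial Lipschitz constant. For a sufficiently large polynomial $M$, a posterior sample is therefore within $\gamma/3$ of its minimum with probability at least $0.9$. Such a sample satisfies $\Phi(\xi)\le\min\Phi+2\gamma/3$.

The function $\Phi$ is concave, so the coordinates can be rounded one by one to $\pm b$ without increasing it. At a corner, $\Phi$ equals a constant minus $\gamma$ times the size of the corresponding cut. The rounding thus produces a maximum cut, and finding one is NP-hard. Polynomially many bits suffice for the data. ∎

### B. Broad independent priors

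**Proposition 8.** *Let the bands have independent Gaussian priors of variance $t$, centered in and truncated to $[1,\kappa]$. If $t\ge C_\kappa/\log K$, there is an instrument for which $\psi(\pi_d)\le K^{-c_\kappa}$, with probability tending to one as $K\to\infty$.*

*Proof.* Pair the bands. On each pair $(i,j)$, place a block of size $AM$ on $(i,j)$ and blocks of size $M$ on $(i,i)$ and $(j,j)$. The posterior factorizes over the pairs.

If the three mean squares are $(w,0,0)$, the pair contributes
$$
A\chi(\xi_i+\xi_j)+\log(w+2\xi_i)+\log(w+2\xi_j)
$$
to $2U/M$, up to a constant. At the corners $(\pm b,\mp b)$ this equals $2\log w-\gamma$. On the diagonal $\xi_i=\xi_j$ it is at least $2\log w-C_\kappa/A$.

For a large constant $A$, a strip of fixed width around the diagonal therefore lies at least $\gamma/2$ above fixed neighborhoods of the two corners. A gap of $\gamma/4$ persists when the mean squares are within a small constant of $(w,0,0)$. This event has probability at least $e^{-C_\kappa M}$, whatever the true band powers are.

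With $M=\lfloor c_\kappa\log K\rfloor$, it occurs for some pair with probability tending to one. Taking the strip as $A_3$ in (3) gives
$$
\psi(\pi_d)\le C_\kappa\exp\big(-\gamma M/8+\kappa^2/t\big),
$$
which proves the claim. ∎

## VIII. CONCLUSIONS

Under the priors treated here and for typical data, no mask or response creates serious bottlenecks in the spectrum posterior. For Lipschitz prior energies on a box, the marginalized mean sought in [1] can then be computed to any prescribed accuracy in polynomial time. This holds although the same posterior family is NP-hard to sample for adversarial data.

The constants in Theorem 1 grow rapidly with $\kappa$ and with the roughness of the prior. They establish uniformity in the instrument and the resolution, and are not practical estimates of running time.

Two cases remain open. The smoothness prior of [1] is Gaussian in $\log p$ and is not log-concave in $p$; we cover its analogue (14). For broad independent priors, Proposition 8 excludes a bound independent of $K$, while our general lower bound on $\psi$ is exponentially small in $K$. Whether a polynomial bound holds there is unknown.

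## APPENDIX: A MATRIX INEQUALITY

**Lemma 9.** *Let $\Lambda_1,\dots,\Lambda_K$ be symmetric with $\sum_i\Lambda_i^2\preceq1$, and put $\Lambda_v=\sum_iv_i\Lambda_i$. For standard Gaussian $z$, inequality (13) holds with probability at least $1-\delta/2$.*

*Proof.* Fix an integer $q\ge1$ and put $\epsilon=1/(128eq)$. Consider all Gaussian matrices $Z=Z(z)=\sum_lz_lA_l$ with $K$ columns, and any number of rows and Gaussian variables, such that
$$
\sum_lA_l^\dagger A_l\preceq1,\qquad
\sum_lA_lA_l^\dagger\preceq\epsilon,\qquad
\|Z(x)\|_F^2\le\epsilon|x|^2\ \text{ for all }x. \tag{A1}
$$
For random symmetric $K\times K$ matrices write $\|Y\|_q=(K^{-1}\mathbb E\operatorname{Tr}|Y|^q)^{1/q}$. Let $\phi$ be the supremum of $\|Z^\dagger Z\|_q$ over the class (A1). It is finite, because $\mathbb E\|Z\|_F^2\le K$ and Gaussian moments are comparable.

The entries of $Y=Z^\dagger Z-\mathbb EZ^\dagger Z$ are centered quadratic forms. As in [18], Gaussian integration by parts gives
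$$
\mathbb E\operatorname{Tr}Y^{2q}
=\tfrac12\sum_l\mathbb E\operatorname{Tr}\big[\partial_lY\,\partial_l(Y^{2q-1})\big]
\le q\,\mathbb E\operatorname{Tr}\Big[\sum_l(\partial_lY)^2\,Y^{2q-2}\Big].
$$
The inequality follows from the arithmetic–geometric mean inequality in an eigenbasis of $Y$.

Since $\partial_lY=A_l^\dagger Z+Z^\dagger A_l$,
$$
\sum_l(\partial_lY)^2\preceq2\epsilon Z^\dagger Z+2Z'^\dagger Z',
$$
where $Z'$ is the vertical stack of the matrices $Z^\dagger A_l$.

We check that $Z'/\sqrt\epsilon$ again satisfies (A1). The first and third conditions follow from
$$
\mathbb EZ'^\dagger Z'=\sum_lA_l^\dagger(\mathbb EZZ^\dagger)A_l\preceq\epsilon,\qquad
\|Z'(x)\|_F^2\le\epsilon\|Z(x)\|_F^2\le\epsilon^2|x|^2 .
$$
For the second, take arrays $v=(v_{li})$ and $w=(w_{mj})$ with rows $v_l,w_m\in\mathbb R^K$. The Cauchy–Schwarz inequality and the third condition in (A1) give
$$
\sum_{l,m}\langle A_mv_l,A_lw_m\rangle
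=\sum_{i,j}\big\langle Z(w_{\cdot j})e_i,\ Z(v_{\cdot i})e_j\big\rangle
\le\epsilon\,|v|\,|w| .
$$
Maximizing over $w$ shows that
$$
\mathbb E|Z'^\dagger v|^2=\sum_m\Big|\sum_lA_l^\dagger A_mv_l\Big|^2\le\epsilon^2|v|^2,
$$
which is the second condition.

Hölder's inequality now gives $\|Y\|_{2q}^2\le4q\epsilon\phi$ throughout the class. Hence $\phi\le1+2\sqrt{q\epsilon\phi}$, and so $\phi\le2$. By Markov's inequality,
$$
\mathbb P(\|Y\|>1/4)\le K(128q\epsilon)^q=Ke^{-q}. \tag{A2}
$$

Finally, set
$$
\mathcal F_{ij}=\operatorname{Tr}[\Lambda_i\Lambda_j],\qquad W=(\mathcal F+\epsilon^{-1})^{-1/2},\qquad \tilde\Lambda_a=\sum_iW_{ia}\Lambda_i .
$$
Then $W\mathcal FW\preceq1$ and $\sum_a\tilde\Lambda_a^2\preceq\epsilon$. The matrix $Z$ with columns $\tilde\Lambda_az$ therefore satisfies (A1). On the event $\|Y\|\le1/4$,
$$
|\Lambda_vz|^2\ge v^\dagger\mathcal Fv-\tfrac14v^\dagger(\mathcal F+\epsilon^{-1})v\qquad\text{for all }v .
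$$
Choosing $q=\lceil\log(2K/\delta)\rceil$ in (A2) proves (13). ∎
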